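# How Many Power Levels Does Joint Power Control and Scheduling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—An optimal joint power control and scheduling strategy may ask a transmitter to use a different power in every time slot. We ask how much is lost if each link may use only $L$ nonzero power levels, chosen freely with knowledge of the channel and the objective. For networks of at most $M$ links with arbitrary fixed gains, peak power constraints and interference treated as noise, we show that the worst-case loss factor in the $\alpha$-fair mean of the Shannon rates is
$$\Theta\!\left(1+\frac{\ln M}{1/\eta+\ln(1+L/\eta)}\right),\qquad \eta=\min\{\alpha,\ln M\}.$$
The implied constants are independent of $M\ge3$, $L\ge1$ and $\alpha\in(0,\infty]$. In particular, one power per link followed by on-off scheduling loses a factor $\Theta(\log M)$ under proportional fairness and $\Theta(\log^2M)$ under max-min fairness. For either criterion, a constant worst-case loss requires $M^{\Omega(1)}$ levels. The upper bounds come from randomized rounding of an optimal schedule. The lower bounds use non-geometric gains with a very large dynamic range.

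**Index Terms**—Power Control, Scheduling, Discrete Power Levels, Fairness, Randomized Rounding, Extremal Networks.

## I. INTRODUCTION

### A. Motivation and Related Work

Links that share a channel can limit their mutual interference by lowering their powers or by taking turns. Qian and Zhang [1] optimize both choices together. They show that $M+1$ slots suffice for $M$ links, and their S-MAPEL algorithm computes an optimal power vector for each slot. They compare the result with pure power control, which optimizes one power per link, and with on-off scheduling, which switches links between silence and full power.

Each of these two simpler schemes can be far from optimal. If two links have all four channel gains equal, pure power control leaves one of them below 1 bps/Hz, whereas alternation gives both an unbounded rate as the noise vanishes. For full-power operation, Chan, Pezeshkpour, Geng and Jafar [2] proved that the worst-case loss in sum generalized degrees of freedom is $\Theta(\sqrt M)$. Time sharing does not increase the maximum sum rate, so this loss persists under on-off scheduling.

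A natural scheme that contains both is missing from the comparison in [1]: optimize one power for each link, and then schedule the links on and off at those powers. Its loss measures the value of varying the power from slot to slot. For the sum rate the loss is nil, because one slot is optimal. Fairness changes this.

*Motivating Example:* Take three links with unit noise and unit maximum power. Let $G_{11}=s^2$, $G_{22}=G_{33}=G_{23}=G_{32}=s^3$ and $G_{13}=s$, where $G_{ji}$ is the gain from transmitter $j$ to receiver $i$. The other gains are zero. Measure rates in units of $\log_2s$ as $s\to\infty$. The power vectors $(1,1,0)$ and $(1/s,0,1)$ give rates $(2,3,0)$ and $(1,0,3)$, so equal time sharing gives every link $3/2$.

Links 2 and 3 cannot have positive normalized rates simultaneously. To reach $3/2$, each needs rate 3 for half of the time, and link 1 must be silent or have power at most $s^{-1+o(1)}$ during the half used by link 3. With a single power level, link 1 then obtains at most 1.

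This raises the question studied here: how large can the loss be, and how quickly does it fall when each link is allowed $L$ levels?

The closest result we know is [2], where the single level is prescribed. Time sharing among full-power states is also studied in [3], and it is optimal when rates are linear in SINR [4]. In geometric networks with an SINR threshold, the loss from powers that depend only on link length is analyzed in [5], [6]. In that model, and given a noise margin, $O(\log(P^{\max}/P^{\min}))$ geometrically spaced levels retain a constant fraction of the throughput [7]. The number of levels there grows with the dynamic range. A related logarithmic loss arises in switches that must use few configurations or must not split demands [8], [9]. We are not aware of earlier bounds in terms of $M$ and $L$ alone for freely optimized levels.

### B. Contributions

- We determine the worst-case loss over arbitrary channel gains, up to absolute constants, simultaneously in $M$, $L$ and $\alpha$ (Theorem 1). Table I lists special cases.
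- We give a rounding algorithm that applies to any schedule, including the output of S-MAPEL. With one level per link, it preserves the rate of every link within a factor $O(\log^2M)$ (Theorem 3). A separate rounding gives the explicit factor $1+\ln(M+1)$ for proportional fairness (Theorem 2).
- We construct, for each large $M$, one network that attains the worst-case order for all $L$ and all $\alpha>0$.

**TABLE I. Worst-case loss factor with $L$ optimized levels per link**

| Objective | $L=1$ | $L=\lceil\ln M\rceil$ | $L=\lceil M^{\delta}\rceil$, fixed $\delta>0$ |
|---|---|---|---|
| Sum rate | $1$ | $1$ | $1$ |
| Proportional fairness | $\Theta(\log M)$ | $\Theta(\log M/\log\log M)$ | $\Theta(1)$ |
| Max-min fairness | $\Theta(\log^2M)$ | $\Theta(\log M)$ | $\Theta(1)$ |

### C. Organization

Section II defines the loss and states the main theorem. Sections III and IV establish the upper and lower bounds, and Section V concludes. The longer proofs are in the Appendix.

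## II. SYSTEM FORMULATION

We write $[K]=\{1,\dots,K\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### A. Joint Power Control and Scheduling

We use the model of [1]. Link $i$ has direct gain $G_{ii}>0$, noise power $n_i>0$ and maximum power $P_i^{\max}>0$. The cross gains are nonnegative. Under a power vector $\mathbf p$ with $0\le p_i\le P_i^{\max}$, the rate of link $i$ is
$$\rho_i(\mathbf p)=\log_2(1+\gamma_i(\mathbf p)),\qquad \gamma_i(\mathbf p)=\frac{G_{ii}p_i}{n_i+\sum_{j\ne i}G_{ji}p_j}.$$

A *schedule* is a finite list of slots with durations $\beta_k>0$ and power vectors $\mathbf p^k$. Its *length* is $\sum_k\beta_k$, and it delivers $r_i=\sum_k\beta_k\rho_i(\mathbf p^k)$ to link $i$. Let $\bar{\mathcal R}$ be the set of vectors delivered by schedules of length at most one. This set is compact, and each of its points is delivered by a schedule of length one with at most $M+1$ slots [1, Theorem 1].

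For a probability vector $w$ with positive entries, put
$$\Phi^w_\alpha(\mathbf r)=\Big(\sum_iw_ir_i^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
This is read as the weighted geometric mean when $\alpha=1$ and as the minimum when $\alpha=\infty$. We omit $w$ when it is uniform. Maximizing $\Phi_\alpha$ is equivalent to maximizing the $\alpha$-fair utility [1], [10]. The function $\Phi^w_\alpha$ is homogeneous of degree one, nondecreasing in $\mathbf r$ and nonincreasing in $\alpha$.

### B. Scheduling with $L$ Power Levels

*Definition 1 ($L$-level schedule):* A schedule has $L$ levels if, for each link $i$, the powers $p_i^k$ take at most $L$ distinct nonzero values. Let $\bar{\mathcal R}_L$ be the set of vectors delivered by such schedules of length at most one.

Different links may use different levels, and the number of slots is unrestricted.

*Definition 2 (Loss):* The worst-case loss is
$$\kappa_\alpha(M,L)=\sup\ \frac{\max_{\mathbf r\in\bar{\mathcal R}}\Phi_\alpha(\mathbf r)}{\sup_{\mathbf r\in\bar{\mathcal R}_L}\Phi_\alpha(\mathbf r)},$$
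where the outer supremum is over all networks with at most $M$ links.

**Theorem 1:** For all $M\ge3$, $L\ge1$ and $\alpha\in(0,\infty]$, we have $cF\le\kappa_\alpha(M,L)\le CF$, where
$$F=1+\frac{\ln M}{1/\eta+\ln(1+L/\eta)},\qquad\eta=\min\{\alpha,\ln M\}.\tag{1}$$

*Remark 1:* If $\alpha\ge1/2$, the denominator in (1) lies between $\ln(1+L/\eta)$ and three times this quantity, because $\ln(1+s)\ge s/2$ on $[0,2]$. If $\alpha\le1/2$, it lies between $1/\alpha+\ln(1+L)$ and twice this quantity. We also use the inequality $\ln(1+\lambda s)\le\lambda\ln(1+s)$ for $\lambda\ge1$ and $s\ge 0$.

## III. ROUNDING A SCHEDULE TO $L$ LEVELS

Fix a schedule $(\beta_k,\mathbf p^k)$ of length one that delivers $\mathbf r$. Links with $r_i=0$ are kept silent and ignored. Our rounding procedures reuse the given power vectors, change their durations and silence some links. Silencing a link never lowers the rate of another.

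### A. One Level under Proportional Fairness

The first procedure uses the exponential race of Li and El Gamal [11, Remark 1]. Here the same clocks also set the slot durations.

**Theorem 2:** Suppose all $r_i>0$, and let $H(\beta)=\sum_k\beta_k\ln(1/\beta_k)$. There is a schedule of length one in which each link transmits in only one slot and whose rate vector $\mathbf r'$ satisfies
$$\Phi_1(\mathbf r')\ge\frac{\Phi_1(\mathbf r)}{1+H(\beta)}.$$
In particular, $\kappa_1(M,1)\le1+\ln(M+1)$.

*Proof:* We may assume that there are at least two slots. Let $T_k$ be independent exponential variables with rates $\beta_k$, and let $T=\min_kT_k$. Give slot $k$ a duration proportional to $1/T_k$. Link $i$ transmits, at its original power, only in the slot that attains $V_i=\min_kT_k/\rho_i(\mathbf p^k)$. Then
$$r_i'\ge\frac{T/V_i}{\sum_kT/T_k}.$$
The variables $T$ and $V_i$ are exponential with rates $1$ and $r_i$, so $\mathbb E\ln(T/V_i)=\ln r_i$. Moreover,
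$$\mathbb E\frac T{T_k}=\int_0^1\frac{\beta_k\,ds}{\beta_k+s(1-\beta_k)}=\frac{\beta_k\ln(1/\beta_k)}{1-\beta_k}\le\beta_k\ln\frac1{\beta_k}+\beta_k .$$
Jensen's inequality gives $\mathbb E\ln r_i'\ge\ln r_i-\ln(1+H(\beta))$. Average over $i$ and choose an outcome at least as good as the expectation. The last claim follows by starting from an optimal schedule with at most $M+1$ slots. ∎

### B. The Rounding Algorithm

For general $L$ and $\alpha$ we sample slots at several time scales. Put $f_i(k)=\rho_i(\mathbf p^k)/r_i$, so that $\sum_k\beta_kf_i(k)=1$.

**Algorithm 1** (integer parameters $B\ge2$, $N\ge1$ and $L\ge1$)

1. Give each link that has $f_i(k)\ge M$ for some $k$ a private slot of duration $1/M$ at power $p_i^k$. This link is silent in all other slots.
2. Let $D=\lceil\log_B2M\rceil$. For each tier $\ell=0,\dots,D-1$, draw $NB^\ell$ independent indices from the distribution $\beta$. Each draw becomes a slot of duration $1/(NB^\ell)$.
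3. For each remaining link $i$, define the *value* of a draw $k$ in tier $\ell$ to be $f_i(k)/(NB^\ell)$ if $B^\ell/2\le f_i(k)<B^{\ell+1}/2$, and zero otherwise.
4. Link $i$ transmits in its $L$ draws of largest positive value, or in all its draws of positive value if there are fewer. In a draw $k$ it uses power $p_i^k$.

The output is an $L$-level schedule of length at most $D+1$. A link treated in Step 1 receives at least $r_i$. Any other link receives at least $r_i$ times the sum of its selected values. For such a link, the values $\xi_j$ of the draws are independent and satisfy
$$\xi_j\in\{0\}\cup\Big[\frac1{2N},\frac B{2N}\Big),\qquad\sum_j\mathbb E\,\xi_j=\sum_{k:\,f_i(k)\ge1/2}\beta_kf_i(k)\in\Big[\frac12,1\Big].\tag{2}$$

### C. Performance Guarantees

**Lemma 1:** For each integer $h\ge1$, there is a random $L$-level schedule of length at most
$$\Lambda(h)=C\Big(1+\frac{\ln M}{\ln(1+L/h)}\Big)$$
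in which each link $i$ receives at least $r_i$ with probability at least $1-e^{-h}$.

*Proof:* Run Algorithm 1 with $B=\lceil1+L/h\rceil$ and $N=8hB$. By (2), the variables $16h\xi_j$ lie in $[0,1]$ and their sum has mean at least $8h$. The Chernoff bound gives $\sum_j\xi_j\ge1/4$ with probability at least $1-e^{-h}$. On this event, since $hB\le2h+L$, the selected values sum to at least
$$\min\Big\{\frac14,\frac L{16hB}\Big\}\ge\frac L{16(2h+L)}.$$
Multiply all durations by $16(1+2h/L)$. The length becomes at most $16(1+2h/L)(D+1)$. This is $O((h/L)\ln M)$ if $L\le h$, and $O(1+\ln M/\ln(1+L/h))$ otherwise. ∎

Taking $h=\lceil\ln M\rceil+1$ and applying a union bound over the links gives a guarantee for the whole rate region.

**Theorem 3:** For every $\mathbf r\in\bar{\mathcal R}$ there is $\mathbf r'\in\bar{\mathcal R}_L$ such that $r_i'\ge r_i/\Lambda(\lceil\ln M\rceil+1)$ for all $i$.

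In this case the algorithm makes $O(M(L+\ln M))$ draws and succeeds with probability at least $1-1/e$. For finite $\alpha$, a small fraction of the links can be allowed a lower rate, which improves the bound.

**Lemma 2:** For $0<\alpha<\infty$ we have $\kappa_\alpha(M,L)\le8\Lambda(\lceil\alpha\rceil)$. If $\alpha\le1/2$, we also have $\kappa_\alpha(M,L)\le C(1+\alpha\ln M)$.

*Proof:* Start from an optimal $\mathbf r$, and take $w_i$ proportional to $r_i^{1-\alpha}$ on the links with $r_i>0$. When $\alpha\ge1$, these are all the links. If $r_i'\ge X_ir_i$ for all such $i$, then
$$\Phi_\alpha(\mathbf r')\ge\Phi_\alpha(\mathbf r)\,\Phi_\alpha^w(X).\tag{3}$$

Let $h=\lceil\alpha\rceil$. In round $s=0,1,\dots$, choose an outcome of Lemma 1 in which the failing links carry at most a fraction $e^{-h}$ of the weight not yet served. Keep only the newly served links active, and multiply the durations by $2^{-s}$. Each round serves at least one link, so the process ends.

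The concatenation has length at most $2\Lambda(h)$. It has $L$ levels, because each link transmits in only one round. Put $X_i=2^{-s}$ for the links served in round $s$. Then
$$\sum_iw_iX_i^{-h}\le\sum_{s\ge0}e^{-hs}2^{hs}<4 .$$
Hence $\Phi^w_\alpha(X)\ge\Phi^w_{1+h}(X)\ge1/4$, and (3) gives the first claim.

For the second claim, run Algorithm 1 with $B=\lceil e^{1/\alpha}\rceil$, $N=1$ and one level. The length is at most $2+\alpha\ln2M$. Put $X_i=1$ for links treated in Step 1, and $X_i=\max_j\xi_j$ for the others.

For a link of the latter kind, let $Y_j$ be the number of nonzero values other than $\xi_j$. It is independent of $\xi_j$, and (2) gives $\mathbb EY_j\le2$. The largest value is at least the average of the nonzero values, so
$$\mathbb EX_i\ge\sum_j\mathbb E\,\xi_j\ \mathbb E\frac1{1+Y_j}\ge\frac16 .$$
Since $X_i\le B/2\le e^{1/\alpha}$, we have $X_i^{1-\alpha}\ge X_i/e$. Some outcome therefore has $\sum_iw_iX_i^{1-\alpha}\ge1/(6e)$, and hence $\Phi^w_\alpha(X)\ge(6e)^{-2}$. Now apply (3). ∎

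*Proof of the upper bound in Theorem 1:* For $\alpha\le1/2$, take the smaller of the two bounds in Lemma 2. For $1/2\le\alpha\le\ln M$ use the first bound in Lemma 2, and for $\alpha>\ln M$ use Theorem 3. In the last two cases we obtain $\kappa_\alpha\le8\Lambda(h)$ with $h\le3\eta$. Remark 1 completes each case. ∎

## IV. A WORST-CASE NETWORK

We build a network around a schedule with $K$ equal slots. The gains force simultaneously active links, with negligible exceptions, to reproduce the power ratios of one of these slots. The ratios are random, so one power level of a typical link is useful in essentially one slot. The links also fall into $\Theta(\log M)$ classes that need slots of very different durations, and these classes compete for time.

### A. Construction

Let $J$ be a sufficiently large integer, and set
$$Q=2^J,\quad K=Q^{16},\quad W=Q^{10},\quad n=KQ^5,\quad\mathcal T=\{2Q,4Q,\dots,Q^2\}.$$
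Thus $|\mathcal T|=J$. For $t\in\mathcal T$, put $a_t=K/t$.

*Definition 3 (Pattern):* A pattern $u$ of size $t_u$ consists of a support $S_u\subset[K]$ with $|S_u|=t_u$ and a labelling $v_u:S_u\to[W]$.

*Definition 4 (Site):* A site is a pair $(k,d)$, where $k\in[K]$ and $d$ is an integer with $|d|\le W+1$. Pattern $u$ *touches* $(k,d)$ at level $q\in\mathbb R$ if $k\in S_u$ and $d\le q-v_u(k)<d+3$. For a set $\mathcal H$ of sites, $u$ is *$\mathcal H$-bad* if at some single level it touches two sites of $\mathcal H$ with different first coordinates.

Let $\mathcal V=\{0,K^{-2},2K^{-2},\dots,1\}^K$. For $\nu\in\mathcal V$, write $\nu(S)=\sum_{k\in S}\nu_k$. Let $\sigma_L(\nu,S)$ be the sum of the $L$ largest entries $\nu_k$ with $k\in S$.

The next lemma is proved by random choice and deletion, as in lower bounds for $\varepsilon$-nets [12]. Its proof is in Appendix A.

**Lemma 3:** There is a family $\mathcal U=\bigcup_{t\in\mathcal T}\mathcal U_t$, where $\mathcal U_t$ consists of between $n/2$ and $n$ patterns of size $t$, with the following properties for every $t\in\mathcal T$.

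(a) The supports of any two patterns of $\mathcal U$ share at most one element.

(b) Each $k\in[K]$ lies in at most $2n/a_t$ supports of $\mathcal U_t$.

(c) If $|\mathcal H|\le KQ^2$, at most $2n/Q$ patterns of $\mathcal U_t$ are $\mathcal H$-bad.

(d) For all $\nu\in\mathcal V$, $L\le Q$ and $y\in\mathbb R$,
$$\#\{u\in\mathcal U_t:\sigma_L(\nu,S_u)\le y\}\ge n\big(\Pr[\sigma_L(\nu,S)\le y]-2/Q\big),$$
where $S$ is a uniformly random $t$-subset of $[K]$.

Put $m=Q^{28}$, $b=Q^3$ and $R_u=b/t_u$, so that $Q\le R_u\le b$. The links are the pairs $(u,g)\in\mathcal U\times[m]$. There are at most $mnJ\le Q^{50}$ of them. As in the construction of [2], using groups of similar links dilutes the benefit of giving one link a very high SINR.

Every link has direct gain 1, noise power 1 and maximum power $2^{bW}$. The gain from the transmitter of $(u',g')$ to the receiver of a different link $(u,g)$ is
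$$\begin{cases}2^{-R_u}&\text{if }u'=u,\\ 2^{-R_u+b(v_u(k)-v_{u'}(k))}&\text{if }S_u\cap S_{u'}=\{k\},\\ 2^{2b}&\text{if }S_u\cap S_{u'}=\emptyset.\end{cases}\tag{4}$$

**Lemma 4:** Some schedule of length one gives every link a rate of at least $b/(2K)$.

*Proof:* Use $K$ slots of duration $1/K$. In slot $k$, link $(u,g)$ transmits at power $2^{bv_u(k)}$ if $k\in S_u$, and is silent otherwise. By (4), each other active link causes it interference exactly $2^{bv_u(k)-R_u}$, which is at least the noise power. Its SINR is therefore at least $2^{R_u}Q^{-50}\ge2^{R_u/2}$. Its average rate is at least $(t_u/K)R_u/2=b/(2K)$. ∎

### B. Structure of $L$-Level Schedules

Fix $L\le Q$ and any $L$-level schedule of length at most one. Let $r_{u,g}$ be its rates, and normalize them as $x_{u,g}=Kr_{u,g}/(2b)$. By Lemma 4, for every $\alpha$ the optimal value exceeds the value of this schedule by a factor of at least
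$$\frac1{4\Phi_\alpha(x)}.\tag{5}$$

**Lemma 5:** There are numbers $\varepsilon_{u,g}\ge0$, with average at most $4/Q$ over all links, for which the following holds. For each $g$ there are a vector $\nu\in\mathcal V$ with $\sum_k\nu_k\le2$ and a set $\mathcal B\subset\mathcal U$ with $|\mathcal B\cap\mathcal U_t|\le2n/Q$ for all $t$, such that
$$x_{u,g}\le\begin{cases}a_{t_u}\sigma_L(\nu,S_u)+\varepsilon_{u,g}&\text{if }u\notin\mathcal B,\\ a_{t_u}\nu(S_u)+\varepsilon_{u,g}&\text{if }u\in\mathcal B.\end{cases}\tag{6}$$

Informally, $\nu_k$ is the time spent imitating slot $k$, and a typical link benefits from only $L$ of the slots in its support. The proof is in Appendix B.

### C. The Lower Bound

Two estimates follow from Lemma 5. They are proved in Appendices C and D.

**Lemma 6:** Let $0<\alpha\le1/2$ and $\Delta=(1/\alpha+\ln(1+L))/J$. If $\Delta\le1$, then $\Phi_\alpha(x)\le C\Delta$.

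**Lemma 7:** Let $h$ be an integer with $1\le h\le J/24$. A fraction at least $e^{-8h}/8$ of the links satisfy $x_{u,g}\le C\ln(1+L/h)/J$.

*Proof of the lower bound in Theorem 1:* Since $\kappa_\alpha\ge1$, we may disregard any case in which $F$ is bounded by an absolute constant. As $F\le1+\ln^2M$, we may assume that $M$ is large. Use the network above with $J=\lfloor(\log_2M)/50\rfloor$. If $L>Q$, then $\ln(1+L/\eta)\ge c\ln M$ and $F$ is bounded. So assume $L\le Q$.

For $\alpha\le1/2$, either $\Delta>1$ and $F$ is bounded, or Lemma 6 and (5) give $\kappa_\alpha\ge c/\Delta\ge cF$. For $1/2\le\alpha\le2$, use $\Phi_\alpha(x)\le\Phi_{1/2}(x)$ and note that $F$ changes by at most a constant factor over this range.

For $\alpha\ge2$, take $h=\lfloor\min\{\alpha-1,J/24\}\rfloor$, so that $h\ge c\eta$. Lemma 7 gives
$$\Phi_\alpha(x)\le\Phi_{1+h}(x)\le\big(8e^{8h}\big)^{1/h}\,\frac{C\ln(1+L/h)}J\le\frac{C\ln(1+L/\eta)}{\ln M}.$$
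Together with (5) and $\kappa_\alpha\ge1$, this proves the bound. ∎

## V. CONCLUSION

We have determined, up to absolute constants, the worst-case $\alpha$-fair loss from restricting each link to $L$ optimized power levels. Pure power control and full-power on-off scheduling can each lose a polynomial or unbounded factor. Their combination loses only $O(\log^2M)$, simultaneously for all links. Further levels help slowly, and polynomially many are needed to guarantee a constant loss under proportional or max-min fairness.

The extremal networks have SNRs exponential in a power of $M$, and the constants in the lower bound are small. The theorem is therefore consistent with the small gaps observed in the simulations of [1]. We have not determined the loss for planar path-loss gains or the best leading constant in Theorem 2.

## APPENDIX

### A. Proof of Lemma 3

For each $t\in\mathcal T$, draw $n$ independent patterns of size $t$, with uniformly random supports and independent uniform labels. All asymptotics refer to $J\to\infty$.

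The number of size-$t$ supports containing a given $k$ is binomial with mean $n/a_t\ge Q^6$. A Chernoff bound and a union bound give (b) with probability $1-o(1)$.

Fix $\mathcal H$ with $|\mathcal H|\le KQ^2$. Suppose $u$ touches $(k,d)$ and $(k',d')$ at the same level, where $k\ne k'$. Then $k,k'\in S_u$, and the integer $v_u(k)+d-v_u(k')-d'$ lies in $[-2,2]$. A random pattern is thus $\mathcal H$-bad with probability at most
$$\frac{|\mathcal H|^2}2\Big(\frac tK\Big)^2\frac5W\le\frac5{2Q^2}\le\frac1Q .$$

Consider all the events "$u$ is $\mathcal H$-bad" and "$\sigma_L(\nu,S_u)\le y$" that occur in (c) and (d). Since $\sigma_L$ is a multiple of $K^{-2}$ in $[0,Q]$, there are $\exp(O(JKQ^2))$ distinct events. By Hoeffding's inequality, the frequency of a given event in a given class differs from its probability by more than $1/Q$ with probability at most $2\exp(-2KQ^3)$. With probability $1-o(1)$, no such deviation occurs.

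Two independent supports share at least two elements with probability at most $Q^8/K^2$. The expected number of patterns involved in such a pair is at most $(nJ)^2Q^8/K^2=nJ^2/Q^3$. With probability $1-o(1)$ there are at most $n/Q$ of them. Deleting them gives (a), preserves (b) and (c), and lowers each count in (d) by at most $n/Q$. ∎

### B. Proof of Lemma 5

*Step 1: Bounding rates by active times.* Call a link *live* in a slot if its SINR is at least $2^{-b}$. A link that is not live has rate at most $2^{1-b}$.

In each slot and for each $u$, designate one link $(u,g)$ of largest power as the *leader* of its group. The leader has rate at most $2bW$. By (4), every other member has SINR at most $2^{R_u}$, and hence rate at most $2R_u$.

Let $\theta_{u,g}$ and $\lambda_{u,g}$ be the total times for which $(u,g)$ is live and is the leader, respectively. Then
$$x_{u,g}\le a_{t_u}\theta_{u,g}+KW\lambda_{u,g}+K2^{-b}.\tag{7}$$
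Since $\sum_g\lambda_{u,g}\le1$, the second term has average at most $KW/m=Q^{-2}$. The third is also at most $Q^{-2}$.

*Step 2: Constraints on live links.* Fix $g$ from now on. For a given slot, let $\mathcal C$ be the set of patterns $u$ for which $(u,g)$ is live. Write the power of such a link as $2^{bq_u}$, where $-1\le q_u\le W$.

Any two supports in $\mathcal C$ intersect. Otherwise, by (4), the product of the two SINRs would be at most $2^{-4b}$. If $u,u'\in\mathcal C$ and $S_u\cap S_{u'}=\{k\}$, then
$$2^{-b}\le\gamma_{u,g}\le2^{R_u+b[(q_u-v_u(k))-(q_{u'}-v_{u'}(k))]}.$$
Using $R_u\le b$, and then exchanging $u$ and $u'$, we obtain
$$\big|(q_u-v_u(k))-(q_{u'}-v_{u'}(k))\big|\le2.\tag{8}$$

*Step 3: Slots without a common element.* Suppose that $\mathcal C$ is nonempty and its supports have no common element. We use an elementary form of Deza's bound on intersecting families [13].

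Any $k$ is missed by some support $S'$ in $\mathcal C$. By (a), the supports in $\mathcal C$ that contain $k$ meet $S'$ in distinct elements, so there are at most $Q^2$ of them. Every support in $\mathcal C$ meets one fixed support, and so $|\mathcal C|\le Q^4$.

Hence all such slots together contribute at most $Q^4\cdot(K/2Q)/|\mathcal U|\le Q^{-2}$ to the average over $u$ of $a_{t_u}\theta_{u,g}$.

*Step 4: Slots with a common element.* For every other slot with $\mathcal C\ne\emptyset$, choose a common element $k$. Assign the slot to the site $(k,d)$, where $d=\lfloor\min_{u\in\mathcal C}(q_u-v_u(k))\rfloor$. By (8), each $u\in\mathcal C$ touches this site at level $q_u$.

Let $\mu(k,d)$ be the total duration assigned to $(k,d)$. Let $\nu_k$ be $\sum_d\mu(k,d)$ rounded up to a multiple of $K^{-2}$. Then $\nu\in\mathcal V$ and $\sum_k\nu_k\le2$. Every link $(u,g)$ is live in assigned slots for a total time of at most $\nu(S_u)$.

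Let $\mathcal H$ be the set of sites with $\mu(k,d)\ge1/(KQ^2)$, and let $\mathcal B$ be the set of $\mathcal H$-bad patterns. Since $|\mathcal H|\le KQ^2$, property (c) gives the required bound on $\mathcal B$.

Link $(u,g)$ uses at most $L$ levels, and at each level $u$ touches at most $3t_u$ sites. Sites outside $\mathcal H$ therefore contribute at most
$$a_{t_u}\cdot\frac{3Lt_u}{KQ^2}\le\frac3Q$$
to $a_{t_u}\theta_{u,g}$. If $u\notin\mathcal B$, the sites of $\mathcal H$ touched at these levels have at most $L$ distinct first coordinates, all in $S_u$. Their total duration is at most $\sigma_L(\nu,S_u)$.

Let $\varepsilon_{u,g}$ be the sum of $3/Q$, the last two terms of (7), and the contribution of the slots in Step 3 to $a_{t_u}\theta_{u,g}$. Then (6) holds, and the average of $\varepsilon_{u,g}$ is at most $3/Q+3/Q^2\le4/Q$. ∎

### C. Proof of Lemma 6

Fix $g$, with its $\nu$ and $\mathcal B$ from Lemma 5. Relabel $[K]$ so that $\nu_1\ge\nu_2\ge\cdots$, and put $\nu_k=0$ for $k>K$. Relabelling does not affect (b) or (d). Write $Z_u=a_{t_u}\sigma_L(\nu,S_u)$ and $\tau=1-\alpha$, and let $\langle\cdot\rangle$ denote the average over $u\in\mathcal U$. By (b) and $|\mathcal U|\ge nJ/2$, every function $\psi\ge0$ satisfies
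$$\Big\langle\sum_{k\in S_u}\psi(t_u,k)\Big\rangle\le\frac4J\sum_{t\in\mathcal T}\sum_k\frac{\psi(t,k)}{a_t}.\tag{9}$$

Put $\varphi_u=\min\{1,(\min S_u)/a_{t_u}\}$. By (9),
$$\langle\varphi_u^{-1/2}\rangle\le1+\frac4J\sum_t\frac1{a_t}\sum_{k\le a_t}\Big(\frac{a_t}k\Big)^{1/2}\le9.\tag{10}$$

Define $\omega_t(k)=\min\{1,k/a_t\}^{\alpha/2}$ for $k\le2La_t$, and $\omega_t(k)=0$ otherwise. The numbers $a_t$ are distinct powers of two. Treating $a_t<k$ and $a_t\ge k$ separately gives, for every $k$,
$$\sum_t\omega_t(k)\le1+\log_2(2L)+\frac1{1-2^{-\alpha/2}}\le CJ\Delta.\tag{11}$$

For $u\in\mathcal U_t$, the indices beyond $2La_t$ contribute at most
$$La_t\,\nu_{2La_t}\le\sum_{La_t<k\le2La_t}\nu_k\le\sum_k\omega_t(k)\nu_k$$
to $Z_u$. Consequently,
$$\varphi_u^{\alpha/2}Z_u\le a_t\sum_{k\in S_u}\omega_t(k)\nu_k+\sum_k\omega_t(k)\nu_k .$$
Each class forms at most a fraction $2/J$ of $\mathcal U$. Thus (9) and (11) give
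$$\langle\varphi_u^{\alpha/2}Z_u\rangle\le\frac6J\sum_k\nu_k\sum_t\omega_t(k)\le C\Delta .$$
Hölder's inequality and (10) now yield
$$\langle Z_u^\tau\rangle\le\langle\varphi_u^{\alpha/2}Z_u\rangle^\tau\,\langle\varphi_u^{-\tau/2}\rangle^\alpha\le C\Delta^\tau.$$

The set $\mathcal B$ forms at most a fraction $4/Q$ of $\mathcal U$, and (9) gives $\langle a_{t_u}\nu(S_u)\rangle\le8$. By Hölder's inequality again,
$$\big\langle\mathbf 1_{\mathcal B}(u)\,(a_{t_u}\nu(S_u))^\tau\big\rangle\le8^\tau(4/Q)^\alpha\le16\cdot2^{-\alpha J}\le\frac{16}{\alpha J}\le16\Delta^\tau .$$

Finally, the average of $\varepsilon_{u,g}^\tau$ over all links is at most $(4/Q)^\tau\le4\Delta^\tau$. By (6) and the subadditivity of $s\mapsto s^\tau$, the average of $x_{u,g}^\tau$ is at most $C\Delta^\tau$. Since $1/\tau\le2$, it follows that $\Phi_\alpha(x)\le C\Delta$. ∎

### D. Proof of Lemma 7

Fix $g$, order $\nu$ as in Appendix C, and keep the notation $Z_u$. For $t\in\mathcal T$, put
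$$y_t=\sum_{ha_t<k\le(2h+L)a_t}\nu_k,\qquad z_t=\frac{L}{h+L}\,y_t .$$
Each $k$ occurs in at most $1+\log_2(2+L/h)$ of these sums. By Markov's inequality, at least half of the sizes $t$ satisfy
$$z_t\le\frac L{h+L}\cdot\frac{4(1+\log_2(2+L/h))}J\le\frac{C\ln(1+L/h)}J.\tag{12}$$

Fix such a $t$ and write $a=a_t$. Let $A=[2ha]$ and $I=\{k:2ha<k\le(2h+L)a\}$. Because $\nu$ is nonincreasing, $\nu(I)\le z_t$, and every entry beyond $I$ is at most $z_t/(La)$. Every set $S$ disjoint from $A$ thus satisfies
$$a\,\sigma_L(\nu,S)\le a\,\nu(S\cap I)+z_t .$$

A uniformly random $t$-subset $S$ avoids $A$ with probability
$$\prod_{j=0}^{t-1}\Big(1-\frac{2ha}{K-j}\Big)\ge\Big(1-\frac{4h}t\Big)^t\ge e^{-8h}.$$
Conditionally on this event, each element outside $A$ belongs to $S$ with probability at most $2/a$. The conditional mean of $a\,\nu(S\cap I)$ is therefore at most $2z_t$. Markov's inequality gives
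$$\Pr[a\,\sigma_L(\nu,S)\le5z_t]\ge e^{-8h}/2 .$$

By (d) and the bound on $\mathcal B$, at least $n(e^{-8h}/2-4/Q)$ patterns $u\in\mathcal U_t\setminus\mathcal B$ have $Z_u\le5z_t$. Sum over the sizes that satisfy (12), and then over $g$. By (6), a fraction at least $e^{-8h}/4-2/Q$ of all links satisfy
$$x_{u,g}\le\frac{C\ln(1+L/h)}J+\varepsilon_{u,g}.$$

At most a fraction $4J^2/Q$ of the links have $\varepsilon_{u,g}>J^{-2}$. Since $h\le J/24$, we have $e^{-8h}\ge Q^{-1/2}$. For large $J$, a fraction at least $e^{-8h}/8$ therefore remains after these links are discarded. Finally, $\ln(1+L/h)\ge1/(2h)\ge1/J$, so the term $J^{-2}$ is absorbed into the constant. ∎
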